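# Codeword Previews for Interference Channels with Conferencing: A Larger Rate Region, and a Vanishing Gaussian Gap under Strong Conferencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an achievable rate region for discrete memoryless interference channels with conferencing transmitters, assuming only that each user can achieve a positive rate. Its new ingredient is a *preview*: the codeword that carries a message to the other transmitter is reused, symbol by symbol, in the next block. The region contains that of Cao and Chen, after a necessary correction of the latter. On a binary example it is the capacity region, with sum rate $7/4$, while the same superposition and binning code without previews cannot exceed $3/2$.

For the real Gaussian channel with independent conferencing noises we also prove a new outer bound. If each conferencing signal-to-noise ratio is at least $\kappa>1$ times the total at the two receivers, our region is within $-\log_2(1-\kappa^{-1/3})$ bits per user of capacity. This gap tends to zero with $1/\kappa$, uniformly in the powers and cross gains.

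*Index terms:* interference channels, transmitter cooperation, block Markov encoding, dirty paper coding, outer bounds.

## I. Introduction

In an interference channel with conferencing (ICC), each transmitter overhears the other and can help to deliver its message. Høst-Madsen [2] studied the Gaussian case. For discrete memoryless channels, Cao and Chen [1] obtained an achievable region by cooperating on private messages, and Tuninetti [3] by cooperating on common messages. Yang and Tuninetti [4] combined the two ideas with joint binning, and theirs is the most general decode-and-forward region that we know. Zaidi [5] gave a different region based on compression.

For the Gaussian ICC, capacity has mostly been approached through constant gaps. Prabhakaran and Viswanath [6] found the sum capacity within 20 bits for equal conferencing gains. A gap of 2 bits per user is known for symmetric channels with strong cooperation [7]. Constant gaps for the whole region are known for symmetric channels with one-way cooperation [8] and for out-of-band conferencing [9]. At fixed powers, the capacity region tends to that of the Gaussian vector broadcast channel (GVBC) as the conferencing gains grow. This convergence is not uniform in the powers, because the conferencing signals also disturb the receivers.

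In this work, we reduce that disturbance and show that, under strong conferencing, almost all of what remains is unavoidable. The codes of [1], [3], [4] send a cooperative message twice, using independent codewords. We allow the same codeword to be used both times. The unintended receiver can then estimate the first copy from the second without decoding either.

This gives a strictly larger region (Theorems 1 and 2). Together with a new outer bound (Theorem 3), it determines the Gaussian capacity region up to a gap that vanishes as the conferencing links come to dominate the other links (Theorem 4). Dependence between the codewords of successive blocks was used earlier for two-way channels [14] and for broadcast channels with feedback [15].

Section II gives the model and the results that we use. Section III contains the theorems and their proofs. Section IV gives numerical examples.

## II. Preliminaries and Existing Results

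### A. Definitions

Throughout, $j\in\{1,2\}$ and $k=3-j$. Logarithms are binary, and $C(x)=\frac12\log(1+x)$.

An ICC is a memoryless channel $p(y_1,y_2,\tilde y_1,\tilde y_2|x_1,x_2)$. The messages $M_1,M_2$ are independent and uniform. At time $i$, transmitter $j$ sends a function of $(M_j,\tilde Y_k^{i-1})$. Receiver $j$ estimates $M_j$ from $Y_j^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability. We assume that each user can achieve some positive rate, since otherwise there is at most one message to send.

The Gaussian ICC of [1] has powers $P_j>0$, cross gains $a_{12},a_{21}$ and conferencing gains $K_j$. With the inputs scaled to unit power, it becomes

$$Y_j=\mathbf h_j^TX+Z_j,\qquad \tilde Y_j=g_jX_j+\tilde Z_j. \tag{1}$$

Here $\mathbf h_1^T=(\sqrt{P_1},a_{21}\sqrt{P_2})$, $\mathbf h_2^T=(a_{12}\sqrt{P_1},\sqrt{P_2})$ and $g_j=K_j\sqrt{P_j}$. The noises are standard Gaussian, and $\tilde Z_1$, $\tilde Z_2$, $(Z_1,Z_2)$ are independent. The correlation of $Z_1$ and $Z_2$ does not affect $\mathcal C$, so we take it to be zero.

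Let $\mathbf H=(h_{jl})$ have rows $\mathbf h_j^T$, and put

$$\Gamma=\|\mathbf h_1\|^2+\|\mathbf h_2\|^2,\qquad \kappa=\min(g_1^2,g_2^2)/\Gamma. \tag{2}$$

For an input covariance matrix $\Phi$, write $\Sigma=\mathbf H\Phi\mathbf H^T$, $\sigma_j=\Sigma_{jj}$ and $\Delta=\det\Sigma$.

### B. Existing Results

*1)* We write the auxiliary variables of [1] in sans serif. There, receiver 1 jointly decodes $(\mathsf M_1,\mathsf N_1,\mathsf H_1,\mathsf U_2)$ and receiver 2 jointly decodes $(\mathsf V_2,\mathsf U_2,\mathsf S_2,\mathsf N_1)$. In each list the first codeword is private, and its cloud centers are the next two. For each subset $B$ of a list that contains the private codeword, the error analysis requires, conditionally on the time-sharing variable,

$$\text{total codebook rate of }B<\sum_{G\in B}H(G|\text{centers of }G)-H(B|\text{rest of the list},Y_j). \tag{3}$$

The bounds printed in [1] omit the conditioning on the centers. Taken literally, they admit the rates $(1,1)$ on the channel $Y_1=Y_2=X_1\oplus X_2$. To see this, take uniform $\mathsf M_1=\mathsf N_1=X_1$ and $\mathsf V_2=\mathsf U_2=X_2$, with all rate private.

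We therefore let $\mathcal R_{CC}$ be the closure of the region of [1, Theorem 1] with (3) in place of those bounds. All decoding bounds are read strictly, and those involving only absent codewords are dropped.

*2)* Full cooperation gives the following outer bound [10].

**Proposition 1.** The capacity region of the GVBC is the closed convex hull of the pairs

$$R_1\le C\Big(\frac{\mathbf h_1^T\mathbf D\mathbf h_1}{1+\mathbf h_1^T\mathbf B\mathbf h_1}\Big),\qquad R_2\le C(\mathbf h_2^T\mathbf B\mathbf h_2), \tag{4}$$

and of the pairs with the users exchanged. Here $\mathbf B,\mathbf D\succeq0$, and the diagonal entries of $\mathbf B+\mathbf D$ are at most 1.

*3)* Stam's inequality [12] states that $2^{2h(Y)}J(Y)\ge2\pi e$, where $J$ is Fisher information. For standard Gaussian $Z$ independent of $A$, one has $J(A+Z)=1-\operatorname{mmse}(A|A+Z)$ [13]. Applying both conditionally and using Jensen's inequality gives the following.

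**Proposition 2.** If $A$ has finite variance and $Z\sim N(0,1)$ is independent of $(A,G)$, then

$$h(A+Z|G)-h(Z)\ge-\tfrac12\log\big(1-\operatorname{mmse}(A|A+Z,G)\big). \tag{5}$$

## III. Main Results

### A. The Achievable Region

We begin with an outline of the strategy. As in [4], each message has four parts.

- The cooperative common part is carried by $V_j$.
- The noncooperative common part is carried by $U_j$.
- The noncooperative private part is carried by $T_j$.
- The cooperative private part is carried by the preview $F_j$ and by a satellite codeword $W_j$.

The other transmitter decodes $(F_j,V_j,W_j)$. In the next block, both transmitters use the same preview sequence again, now called $F_j'$. They also forward the indices of $V_1,V_2$ in a codeword $S_0$, and the index of $W_j$ in a codeword $S_j$. The receivers decode backward [16], using the later block as side information.

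Write $F'=(F_1',F_2')$, $S=(S_0,S_1,S_2)$ and $E_j=(V_j,U_j,W_j,T_j)$. Consider distributions on finite alphabets of the form

$$p(f_1')p(f_2')p(s|f')\prod_{j=1}^2\big[p(f_j)p(e_j,x_j|f_j,f',s)\big]\,p(y_1,y_2,\tilde y_1,\tilde y_2|x_1,x_2), \tag{6}$$

in which $F_j'$ and $F_j$ have the same law. Given all these variables, draw the next block's $(S^+,Y_1^+,Y_2^+)$ from $p(s,y_1,y_2|f')$ at $f'=(F_1,F_2)$. Everything may be conditioned on a time-sharing variable common to all blocks, which we suppress.

Let $\prec$, read "is an ancestor of", be the partial order generated by

$$S_0,F_j'\prec S_j,\qquad S_0\prec V_j\prec U_j,\qquad V_j,S_j,F_j\prec W_j,\qquad U_j,W_j\prec T_j.$$

The codewords tested by receiver $j$, and its observation, are

$$D_j=\{F_j',S_0,S_j,V_1,V_2,U_1,U_2,W_j,T_j\},\qquad O_j=(Y_j,F_j,S_0^+,S_j^+,Y_j^+).$$

Let $\mathcal B_j$ consist of the sets formed from a subset of $\{F_j',S_0,S_j,U_1,U_2\}$ by adding $T_j$ and all descendants that lie in $D_j$.

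Assign message rates $r(G)\ge0$ to $G=F_j,V_j,U_j,T_j$. Set $r(F_j')=r(F_j)$, and $r=0$ on the other variables. Assign also a real number $\lambda(G)$ to every auxiliary variable, with $\lambda(F_j)=\lambda(F_j')=H(F_j)$. Such functions are extended additively to sets. A variable is *idle* if it is constant and has $r=\lambda=0$. A set is idle if all its members are.

**Theorem 1.** Consider a discrete memoryless ICC on which each user can achieve a positive rate. Suppose that, for $j=1,2$,

$$\lambda(A)\le H(A|F'),\qquad S_0\in A\subseteq S, \tag{7}$$

$$\lambda(A)\le H(A|F_j,F',S),\qquad A\in\{V_j,\ V_jU_j,\ V_jW_j,\ V_jU_jW_j,\ E_j\}, \tag{8}$$

and that, for all non-idle sets $B$ in the indicated ranges,

$$r(B)<\lambda(B)-H\big(B\,\big|\,\{F_j,V_j\}\setminus B,\tilde Y_j,F',S,F_k,E_k,X_k\big),\qquad W_j\in B\subseteq\{F_j,V_j,W_j\}, \tag{9}$$

$$r(B)<\lambda(B)-H(B\,|\,D_j\setminus B,O_j),\qquad B\in\mathcal B_j. \tag{10}$$

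Then the rates $R_j=r(\{F_j,V_j,U_j,T_j\})$ are achievable. Hence the closed convex hull $\mathcal R$ of all such pairs lies in $\mathcal C$.

*Proof:* The bookkeeping follows [17], [18], and the encoder is a likelihood encoder [19].

*Codebook Generation:* Since (9) and (10) are strict, we may lower $\lambda(G)$ slightly for each non-idle $G$ in $S,E_1,E_2$. Then (7) and (8) are strict for non-idle $A$.

For each such $G$, let $\mu_G$ be uniform on an alphabet containing that of $G$. Take this alphabet so large that its log-size $\eta(G)$ is at least $\lambda(G)$. For previews and idle variables, let $\mu_G$ be the law of $G$ and let $\eta(G)=H(G)$. Put $L=\eta-\lambda\ge0$, and let $\mu_A$ be the product of the $\mu_G$ over $G\in A$.

We use $N+1$ blocks of length $n$. In each block, the *label* of $G$ consists of a message of rate $r(G)$ and a selection index of rate $L(G)$. The blocks are linked in three ways:

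- The label of $F_j'$ is the previous label of $F_j$.
- The label of $S_0$ also includes the previous labels of $V_1$ and $V_2$.
- The label of $S_j$ also includes the previous label of $W_j$.

Labels before block 1 are fixed. For each block, each $G$, and each value of the labels of $G$ and its ancestors, draw an independent codeword i.i.d. from $\mu_G$. The only exception is that the codebook of $F_j'$ is the previous block's codebook of $F_j$.

*Encoding:* Each block has three selections. Both transmitters first select $S$ given the sequence $F'$, using the same random seed. Transmitter $j$ then selects $E_j$ given $(F_j,F',S)$.

In a selection, let $c^n$ be the given sequences and let $v^n(\ell)$ be the codewords addressed by the tuple $\ell$ of selection indices. The tuple $\ell$ is chosen with probability proportional to

$$w(\ell)=\prod_{i=1}^n\frac{p(v_i(\ell)|c_i)}{\mu(v_i(\ell))},$$

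or arbitrarily if all weights vanish. Finally, $X_j^n$ is drawn symbolwise from $p(x_j|e_j,f_j,f',s)$.

*Decoding:* A decoder that tests codewords $D$ against an observation $O$ accepts a choice of labels if, for every non-idle $B$ in its family,

$$\prod_{i=1}^n\frac{p\big(B_i\,|\,(D\setminus B)_i,O_i\big)}{\mu_B(B_i)}\ge2^{n(\eta(B)-H(B|D\setminus B,O)-\delta)}. \tag{11}$$

It outputs any accepted choice. After each block, transmitter $k$ applies this rule to $\{F_j,V_j,W_j\}$, with the family and observation in (9).

After block $N+1$, the users take turns sending their receivers the last labels of $(F_j',S_0,S_j)$. By the positive-rate assumption this takes $O(n)$ channel uses, independently of $N$.

Receiver $j$ then treats blocks $N,\dots,1$. From the later block it knows $O_j$ and the present labels of $F_j,V_1,V_2,W_j$. It applies (11) to $D_j$ with the family $\mathcal B_j$. An error in the label of $U_k$ alone is harmless.

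*Analysis of error probability:* It suffices to bound the probability of a first error. We may therefore supply each step with the true results of the earlier decoding steps.

We first compare each selection with an *ideal* one. There, $\ell$ is uniform, $v^n(\ell)$ is drawn from $\prod_ip(\cdot|c_i)$, and all other codewords keep their original independent laws. Relative to a random codebook with an independent uniform $\ell$, the ideal law has density $w(\ell)$. The actual law has density $w(\ell)/\bar w$, where $\bar w$ is the average weight. Their $L^1$ distance is thus $\mathbb E|\bar w-1|$. We show that it vanishes when $c^n$ is i.i.d. according to (6).

Let $w_A$ be the weight formed from the marginal of $A$, and let $H_A$ be the right side of (7) or (8). Set $w^\circ=w$ if $w_A\le2^{n(\eta(A)-H_A+\delta)}$ for all the listed $A$, and $w^\circ=0$ otherwise. The law of large numbers gives $\mathbb E(w-w^\circ)\to0$.

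Two index tuples $\ell,\ell'$ share a set $A$ of codewords that is closed under ancestors within the selection. Thus $A$ is empty or is listed in (7) or (8). If $A$ is empty or idle, the two weights are independent given $c^n$. Otherwise, integrating out the unshared codewords of $\ell'$ gives

$$\mathbb E[w^\circ(\ell)w^\circ(\ell')]\le\mathbb E[w^\circ(\ell)w_A(\ell)]\le2^{n(\eta(A)-H_A+\delta)}.$$

At most a fraction $2^{-nL(A)}$ of all pairs share $A$. Therefore

$$\mathbb E\operatorname{Var}(\bar w^\circ|c^n)\le\sum_{A\text{ non-idle}}2^{n(\lambda(A)-H_A+\delta)}\to0$$

for small $\delta$. Since $\mathbb E[\bar w|c^n]=1$, it follows that $\mathbb E|\bar w-1|\to0$.

Each selection uses fresh codebooks. We may thus replace the $3(N+1)$ selections by ideal ones, in chronological order, at a total cost of $o(1)$ in probability. Afterwards, the true sequences are i.i.d. across the $n$ coordinates, and two consecutive blocks have the law described at (6). Given the true labels, all other codewords are independent of the true sequences and have the laws $\mu_G$.

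The true labels pass (11) with probability tending to 1. For a false choice, let $B$ be the set of tested variables whose own label, or an ancestor's label, is wrong. If the error is harmful, $B$ is a non-idle member of the decoder's family. The left side of (11) then has mean at most 1. By Markov's inequality, the choice passes with probability at most $2^{-n(\eta(B)-H(B|D\setminus B,O)-\delta)}$.

There are $O(2^{n(r(B)+L(B))})$ such choices. At a transmitter this is immediate. At receiver $j$, the labels of $V_1,V_2,W_j$ are known, but labels of the same sizes are included in those of $S_0,S_j$. The count is the same because $V_1,V_2\in B$ exactly when $S_0\in B$, and $W_j\in B$ exactly when $S_j\in B$.

Hence (9) and (10) make all error probabilities vanish for small $\delta$. Fix good codebooks and seeds, and then let $N\to\infty$. Q.E.D.

Let $\mathcal R_0$ be the region of Theorem 1 restricted to constant $F_1,F_2$. A constant preview still has a label, which is then carried by $W_j$ and $S_j$.

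*Remarks:*

1\) We have $\mathcal R_{CC}\subseteq\mathcal R_0$. By symmetry, it suffices to treat the first of the two regions in [1]. Let $S_0,V_1,V_2$ be idle, let $r(F_j)=R_{j3}$, and take

$$(S_1,U_1,W_1,T_1)=(\mathsf H_1,\mathsf N_1,\mathsf G_1,\mathsf M_1),\qquad(S_2,U_2,W_2,T_2)=(\mathsf S_2,\mathsf U_2,\mathsf W_2,\mathsf V_2).$$

Give $U_j,T_j$ their message rates from [1]. Let $\lambda(G)$ be $H(G|\text{centers of }G)$ minus the binning rate of $G$. The four binning bounds and the factorization in [1] give (7) and (8). Its two relay decoding bounds give (9).

If $S_j\notin B$, then (10) follows from (3), since conditioning on $W_j$ reduces entropy. If $S_j\in B$, apply (3) to the members of $B$ in receiver $j$'s list, whose total rate includes the cell rate $R_{j0}$. Then add the cell decoding bound of [1], which reads

$$R_{j3}-R_{j0}<\lambda(W_j)-H(W_j|D_j\setminus\{W_j\},Y_j).$$

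The chain rule gives (10).

2\) Apart from the previews, the layers are those of the superposition and binning code of [4]. Thus $\mathcal R_0$ represents that code, with $\lambda$ chosen as in Remark 1.

3\) The proof also covers (1) when the nonconstant auxiliary variables have a joint Gaussian density and $\mathbb EX_j^2<1$. Use differential entropies. Replace each uniform $\mu_G$ by a sufficiently wide Gaussian density, with $\eta(G)=-\mathbb E\log\mu_G(G)$. An encoder stays silent in any block that would violate its power constraint, an event whose ideal probability vanishes.

### B. Strict Improvement

Let $X_1$ be a bit and let $X_2=(X_a,X_b)$ be a pair of bits. With $\theta,\theta'$ independent fair bits drawn by the channel, let $\tilde Y_2$ be constant and

$$\tilde Y_1=X_1,\qquad Y_1=X_a,\qquad Y_2=(\theta,\theta',\theta X_a,X_b\oplus\theta'X_1).$$

**Theorem 2.** For this channel,

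$$\mathcal R=\mathcal C=\{(R_1,R_2)\ge0:\ R_1\le1,\ \tfrac34R_1+R_2\le\tfrac32\}.$$

The sum capacity is $7/4$, whereas $R_1+R_2\le3/2$ throughout $\mathcal R_0$.

*Proof:* *Achievability:* Unmentioned variables are idle, and $\lambda(T_2)=H(T_2)$. Uniform $T_2=X_2$ gives $(0,3/2)$.

Next take $X_1=F_1$, $X_a=F_1'$ and $X_b=T_2$ independent and uniform. The bounds for user 1 reduce to $R_1<1$. The output $Y_2^+$ reveals $X_1$ whenever $\theta^+=1$. So $O_2$ determines $X_b$ unless $\theta'=1$ and $\theta^+=0$, and (10) allows every $R_2<3/4$. These two corner points give the stated region.

*Converse:* We omit $o(n)$ terms. Let $\bar Y=(\theta,\theta',\theta X_a)^n$, $z=H(\bar Y|M_2,\theta^n,\theta'^n)$ and $e=H(X_1^n|\bar Y,M_2)$. Fano's inequality gives $H(X_1^n|M_2)\ge H(X_a^n|M_2)\ge nR_1$, so $e\ge nR_1-z$. Conditioning the $i$th term of $z$ on $X_a^{i-1}$ gives $z\ge nR_1/2$.

The pair $(M_2,X_1^{i-1})$ determines $X_b^i$. Conditioning on it term by term gives $H(Y_2^n|\bar Y,M_2)\ge e/2$. Hence

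$$nR_2\le I(M_2;\bar Y)+I(M_2;Y_2^n|\bar Y)\le\big(\tfrac n2-z\big)+\big(n-\tfrac e2\big)\le\tfrac32n-\tfrac34nR_1.$$

*The bound on $\mathcal R_0$:* With constant previews the next block is independent of the present one, so $O_j$ may be replaced by $Y_j$. The weak forms of (9) and (10) also hold for idle sets. Put $D=D_2$. From (10) with $B=D$,

$$R_2+r(V_1U_1)\le\lambda(D)-H(D|Y_2). \tag{12}$$

We bound the remaining rate $r(F_1T_1)$ in two ways. First, (10) with $B=\{F_1',S_1,W_1,T_1\}$ gives

$$r(F_1T_1)\le\lambda(S_1W_1T_1)-H(S_1W_1T_1|D,Y_1).$$

By (6)–(8), $\lambda(D)+\lambda(S_1W_1T_1)\le H(S,E_1,E_2)$. Adding (12), we get

$$R_1+R_2\le I(D;Y_2)+I(S_1W_1T_1;Y_1|D)\le I(D;Y_2)+H(X_a|D). \tag{13}$$

Second, (9) with $B=\{F_1,W_1\}$ and (10) with $B=\{T_1\}$ give

$$r(F_1T_1)\le\lambda(W_1T_1)-H(W_1T_1|D,S_1,X_1,X_2).$$

Since $E_1$ and $(E_2,X_2)$ are independent given $S$, (7) and (8) give

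$$\lambda(D)+\lambda(W_1T_1)\le H(S_0S_2)+H(E_1E_2|S)\le H(D)+H(W_1T_1|D,S_1,X_2).$$

Adding (12), we get

$$R_1+R_2\le I(D;Y_2)+I(W_1T_1;X_1|D,S_1,X_2)\le I(D;Y_2)+H(X_1|D,X_2). \tag{14}$$

Finally, $(\theta,\theta')$ is independent of $(D,X_1,X_2)$, so

$$I(D;Y_2)\le\tfrac32-\tfrac12H(X_a|D)-\tfrac12H(X_1|D,X_2).$$

Averaging (13) and (14) gives $R_1+R_2\le3/2$. Q.E.D.

*Remark:* On this channel, bounds (6d) and (6g) of [5] imply $R_1\le R_{10}$ and $R_2+R_{10}\le3/2$. So that region also has sum rate at most $3/2$. We do not claim that $\mathcal R$ contains it on every channel.

### C. The Gaussian Channel

We combine dirty paper coding [21] with a faint early copy of user 1's codeword.

**Corollary 1.** Let $\mathbf d,\mathbf b\in\mathbb R^2$, $0<\alpha\le1$ and $\epsilon_j\ge0$ satisfy $d_j^2+b_j^2+\epsilon_j\le1$. Put

$$q_j=\mathbf h_j^T\mathbf d,\qquad p_j=\mathbf h_j^T\mathbf b,\qquad\nu_1=h_{12}^2\epsilon_2,\qquad\nu_2=h_{21}^2\epsilon_1\frac{p_2^2}{p_2^2+\alpha^2q_2^2}.$$

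Then on the channel (1), every nonnegative pair with $R_j\le C(g_j^2\epsilon_j)$ and

$$R_1\le C\Big(\frac{q_1^2}{1+p_1^2+\nu_1}\Big),\qquad R_2\le\Big[\frac12\log\frac{p_2^2}{(1-\alpha)^2p_2^2+\alpha^2(1+\nu_2)}\Big]^+ \tag{15}$$

is achievable. If $p_2=0$, the last bound means $R_2=0$.

*Proof:* A user of rate zero is made idle and its signals are removed. By continuity we may assume that the remaining inequalities are strict.

Take independent standard Gaussians $F_1,F_1',\xi,W_2$, and let

$$S_2=p_2\xi+\alpha q_2F_1',\qquad X=\mathbf dF_1'+\mathbf b\xi+(\sqrt{\epsilon_1}F_1,\sqrt{\epsilon_2}W_2)^T.$$

Let $F_2$ be constant, $r(F_j)=R_j$, $\lambda(S_2)=h(S_2|F_1')$ and $\lambda(W_2)=h(W_2)$. All other variables are idle. Then (7) and (8) hold, and (9) reads $R_j<C(g_j^2\epsilon_j)$. Since $O_1$ contains $F_1$, the first bound in (15) implies (10) at receiver 1.

At receiver 2 it suffices that $R_2<h(p_2\xi)-h(S_2|W_2,O_2)$. From $(W_2,O_2)$, form

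$$Y'=Y_2-h_{22}\sqrt{\epsilon_2}\,W_2-h_{21}\sqrt{\epsilon_1}\,\mathbb E[F_1|S_2^+].$$

Since $S_2^+=p_2\xi^++\alpha q_2F_1$, this is $q_2F_1'+p_2\xi$ plus independent noise of variance $1+\nu_2$. The bound $h(S_2|W_2,O_2)\le h(S_2-\alpha Y')$ now gives (15). Q.E.D.

Let $\mathcal R_G$ be the closed convex hull of these pairs and of those with the users exchanged. For a covariance matrix $\Phi$, put

$$\pi_j=\frac{h_{jk}^2}{g_k^2\sigma_j}.$$

**Corollary 2.** Suppose that $\Delta>0$ and $\Phi_{jj}+\sigma_j/g_j^2\le1$ for both $j$. Let $x_1,x_2>0$ and $x=x_1x_2$ satisfy

$$x_j\le\sigma_j(1-\pi_jx),\qquad x\le\Delta(1-\pi_1x)(1-\pi_2x). \tag{16}$$

Then the pair $R_j=[\frac12\log x_j]^+$ lies in $\mathcal R_G$.

*Proof:* By (16) and $\Delta\le\sigma_1\sigma_2$, we can choose $N_j\in[(1-\pi_jx)^{-1},\sigma_j/x_j]$ with $N_1N_2=\Delta/x$.

Take $\alpha=1$ and $\mathbf d=\Phi\mathbf h_1/\sqrt{\sigma_1}$. The matrix $\Phi-\mathbf d\mathbf d^T$ is positive semidefinite and annihilates $\mathbf h_1$, so we may write it as $\mathbf b\mathbf b^T$. Then

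$$q_1^2=\sigma_1,\qquad p_1=0,\qquad p_2^2=\Delta/\sigma_1,\qquad p_2^2+q_2^2=\sigma_2.$$

Set $y_1=\sigma_1/N_1$, $y_2=\Delta/(\sigma_1N_2)$ and $\epsilon_j=y_j/g_j^2$. The power constraints hold because $y_j\le\sigma_j$. Substitution gives $\nu_j=\pi_jxN_j$, so $1+\nu_j\le N_j$. Corollary 1 therefore gives the rates $[\frac12\log y_j]^+$, where $y_1y_2=x$ and $y_1\ge x_1$.

Exchanging the users gives $y_1',y_2'$ with $y_1'y_2'=x$ and $y_2'\ge x_2$. Thus $(\log x_1,\log x_2)$ lies on the segment joining $(\log y_1,\log y_2)$ and $(\log y_1',\log y_2')$. Time sharing and the convexity of $[\cdot]^+$ complete the proof. Q.E.D.

The outer bound rests on one estimation error per receiver. Fast conferencing forces this error to be large, and a large error acts as noise at that receiver.

**Theorem 3.** For every $(R_1,R_2)\in\mathcal C$ on the channel (1), there are a covariance matrix $\Phi$ with unit diagonal and numbers $m_1,m_2\ge0$ such that, with $u_j=h_{jk}^2m_j$,

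$$2^{2R_j}\le(1+\sigma_j)(1-u_j), \tag{17}$$

$$2^{R_1+R_2}\le\sqrt{1+\sigma_j}\,\Big(1+\sqrt{(g_k^2+h_{kk}^2)m_j}\Big), \tag{18}$$

$$2^{2(R_1+R_2)}\le\det(\Sigma+I/t)\prod_{j=1}^2\big(1-(1-t)u_j\big)\qquad\text{for all }0<t\le1. \tag{19}$$

*Proof:* For a code of length $n$, let $\Phi$ be the time-averaged second-moment matrix of the inputs. Define

$$e_{ji}=X_{ki}-\mathbb E[X_{ki}|M_j,\tilde Y_k^{i-1},Y_j^n],\qquad m_{ji}=\mathbb Ee_{ji}^2,\qquad m_j=\frac1n\sum_im_{ji}.$$

Both $\Phi$ and $m_j$ are bounded by the power constraints, so they converge along a subsequence of codes. We omit the $o(n)$ terms from Fano's inequality. At the end, raising the diagonal of $\Phi$ to 1 only relaxes the bounds. Write $h_0=\frac12\log2\pi e$.

*Bounds (17) and (19):* We split each output into a coarse part and a remainder. Related splittings appear in [9], and auxiliary receivers are studied in [20]. For $0\le t\le1$ and fresh independent standard Gaussians $Z_j'$, put

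$$\hat Y_j=\sqrt t\,Y_j+\sqrt{1-t}\,Z_j',\qquad\check Y_j=\sqrt{1-t}\,Y_j-\sqrt t\,Z_j'.$$

These are observations of $\sqrt t\,\mathbf h_j^TX$ and $\sqrt{1-t}\,\mathbf h_j^TX$ in independent standard noises. Receiver noise is not fed back, so these noises are independent of all messages, inputs and conferencing signals.

Let $G_i=(M_j,\tilde Y_k^{i-1},\hat Y_j^n,\check Y_j^{i-1})$, which determines $X_{ji}$. The pair $(G_i,\check Y_{ji})$ is a function of $(M_j,\tilde Y_k^{i-1},Y_j^n)$ and independent noise. Therefore

$$\operatorname{mmse}\big(\sqrt{1-t}\,\mathbf h_j^TX_i\,\big|\,\check Y_{ji},G_i\big)\ge(1-t)h_{jk}^2m_{ji}.$$

Proposition 2 and Jensen's inequality give

$$h(\check Y_j^n|\hat Y_j^n,M_j)\ge\sum_ih(\check Y_{ji}|G_i)\ge nh_0-\frac n2\log\big(1-(1-t)u_j\big). \tag{20}$$

At $t=0$ the left side is $h(Y_j^n|M_j)$. Since $h(Y_j^n)\le nh_0+nC(\sigma_j)$, we obtain (17).

For $t>0$, the difference $\check Y_j-\sqrt{(1-t)/t}\,\hat Y_j$ is noise of variance $1/t$. Hence $h(\check Y_j^n|\hat Y_j^n)\le nh_0-\frac n2\log t$, and (20) gives

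$$nR_j\le I(M_j;\hat Y_j^n)+\frac n2\log\frac{1-(1-t)u_j}{t}.$$

The messages are independent, so

$$\sum_jI(M_j;\hat Y_j^n)\le I(M_1M_2;\hat Y_1^n\hat Y_2^n)\le I(X^n;\hat Y_1^n\hat Y_2^n)\le\frac n2\log\det(I+t\Sigma).$$

Adding the two rate bounds proves (19).

*Bound (18):* Both messages are decodable from $(Y_1^n,Y_2^n)$, and $M_j$ is decodable from $Y_j^n$. The chain rule in time gives $h(Y_1^nY_2^n\tilde Y_k^n|M_1M_2)\ge3nh_0$. Thus

$$n(R_1+R_2)\le h(Y_j^n)+h(Y_k^n\tilde Y_k^n|Y_j^n,M_j)-3nh_0.$$

In the $i$th term of the conditional entropy, both $X_{ji}$ and the estimate of $X_{ki}$ are known. That term is therefore at most

$$h(h_{kk}e_{ji}+Z_{ki},\ g_ke_{ji}+\tilde Z_{ki}).$$

Rotate this pair so that one coordinate is pure standard noise. By Minkowski's inequality, the other has root mean square at most $1+\sqrt{(g_k^2+h_{kk}^2)m_{ji}}$. This step does not require $e_{ji}$ to be independent of $\tilde Z_{ki}$. The term is thus at most

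$$2h_0+\log\Big(1+\sqrt{(g_k^2+h_{kk}^2)m_{ji}}\Big).$$

Concavity in $m_{ji}$ gives (18). Q.E.D.

**Theorem 4.** Consider the channel (1) with $\kappa>1$, and let

$$\gamma=-\log(1-\kappa^{-1/3}).$$

If a nonnegative pair $(R_1,R_2)$ satisfies the outer bounds of Proposition 1 and Theorem 3, then $([R_1-\gamma]^+,[R_2-\gamma]^+)\in\mathcal R_G$. In particular, $\mathcal R_G$ is within $\gamma$ bits per user of $\mathcal C$.

*Proof:* Put $t=\kappa^{-1/3}$, so that $\Gamma/g_j^2\le t^3$. Every covariance matrix with diagonal entries at most 1 is $\preceq2I$.

*Case 1: $(\det\mathbf H)^2<\Gamma/t^2$.* Here we approach the whole GVBC region. By symmetry and convexity, it suffices to treat a pair (4). Take

$$\mathbf d=\frac{\mathbf D\mathbf h_1}{\sqrt{\mathbf h_1^T\mathbf D\mathbf h_1}},\qquad\mathbf b=\frac{\mathbf B\mathbf h_2}{\sqrt{\mathbf h_2^T\mathbf B\mathbf h_2}},$$

with $0/0=0$. Then $\mathbf d\mathbf d^T\preceq\mathbf D$ and $\mathbf b\mathbf b^T\preceq\mathbf B$. Using these matrices in (4) lowers neither rate. Now divide both vectors by $\sqrt{1+2t^3}$, which costs each user at most $C(2t^3)$.

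In Corollary 1, choose

$$\epsilon_1=\frac{q_1^2}{(1+p_1^2)g_1^2},\qquad\epsilon_2=\frac{p_2^2}{g_2^2},\qquad\alpha=\frac{p_2^2}{1+p_2^2}.$$

If $p_2=0$, only user 1 needs to be considered. The power constraints hold because $\epsilon_j\le2t^3/(1+2t^3)$. By (15), the further losses of the two users are at most $C(\nu_1/(1+p_1^2))$ and $C(\alpha\nu_2)$.

To bound them, let $Y_j^*=q_jF+p_j\xi+Z_j$, with all four variables $F,\xi,Z_1,Z_2$ independent and standard Gaussian. Let $v_j=\operatorname{Var}(Y_k^*|Y_j^*)$. Write $\mathbf h_k=c\mathbf h_j+\mathbf e$ with $\mathbf e\perp\mathbf h_j$. Then $v_j\le\mathbb E(Y_k^*-cY_j^*)^2\le1+c^2+2\|\mathbf e\|^2$. Since $\|\mathbf h_j\|\|\mathbf e\|=|\det\mathbf H|$,

$$\frac{h_{jk}^2v_j}{g_k^2}\le\frac{\Gamma+2(\det\mathbf H)^2}{g_k^2}\le t^3+2t. \tag{21}$$

For user 1, we have $v_1\ge\operatorname{Var}(Y_2^*|Y_1^*,F)=1+p_2^2/(1+p_1^2)$. Hence $\nu_1/(1+p_1^2)\le h_{12}^2v_1/g_2^2$.

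For user 2,

$$\alpha\nu_2=\frac{h_{21}^2\epsilon_1p_2^2}{1+p_2^2+\alpha q_2^2}\le h_{21}^2\epsilon_1\frac{1+p_2^2}{1+p_2^2+q_2^2}\le\frac{h_{21}^2}{g_1^2}\,2^{2I(F;Y_1^*)-2I(F;Y_2^*)}\le\frac{h_{21}^2v_2}{g_1^2}.$$

The last step uses $I(F;Y_1^*)-I(F;Y_2^*)\le I(F,\xi;Y_1^*|Y_2^*)=\frac12\log v_2$.

By (21), each user loses in total at most

$$\tfrac12\log\big[(1+2t^3)(1+2t+t^3)\big]=\tfrac12\log(1+2t+3t^3+4t^4+2t^6).$$

Comparison with the power series of $(1-t)^{-2}$ shows that this is at most $\gamma$.

*Case 2: $(\det\mathbf H)^2\ge\Gamma/t^2$.* Take $\Phi,u_1,u_2$ from Theorem 3, and let $\Phi'=(1-t)(\Phi+tI)$. Primes now denote quantities computed from $\Phi'$.

The smallest eigenvalue of $\mathbf H\mathbf H^T$ is at least $(\det\mathbf H)^2/\Gamma\ge t^{-2}$. Hence $\Sigma'\succeq(1-t)(\Sigma+I/t)$, and

$$\sigma_j'\ge(1-t)(1+\sigma_j),\qquad\Delta'\ge(1-t)^2\det(\Sigma+I/t). \tag{22}$$

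Also $\Phi'_{jj}=1-t^2$ and $\sigma_j'/g_j^2\le(1-t)(2+t)t^3\le t^2$. So $\Phi'$ meets the hypotheses of Corollary 2.

Set $x_j=(1-t)^22^{2R_j}$ and $x=x_1x_2$. By (18), (22) and the Cauchy–Schwarz inequality,

$$\begin{aligned}\pi_j'x&\le(1-t)^3\Big(t^{3/2}+\sqrt{(1+t^3)u_j}\Big)^2\\&\le(1-t)^3\Big(t^2+\frac{1+t^3}{(1-t)^2}\Big)\big(t+(1-t)^2u_j\big)\\&\le t+(1-t)^2u_j.\end{aligned}$$

The last step holds because $(1-t)(1+t^2+t^3)\le1$. Consequently,

$$1-\pi_j'x\ge(1-t)\big(1-(1-t)u_j\big).$$

Combining this with (22), we see that (17) gives the first condition in (16) for $\Phi'$, and (19) gives the second. Since $\frac12\log x_j=R_j-\gamma$, Corollary 2 completes the proof. Q.E.D.

In Case 2 the sum capacity is described by a quadratic equation.

**Corollary 3.** Suppose that $\kappa>1$ and $(\det\mathbf H)^2\ge\kappa^{2/3}\Gamma$. For $\Phi\succ0$, let $x(\Phi)$ be the smallest positive root of

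$$x=\Delta(1-\pi_1x)(1-\pi_2x). \tag{23}$$

Let $x^*$ be its supremum over matrices with unit diagonal. Then

$$\tfrac12\log x^*-\gamma\le C_{\rm sum}\le\tfrac12\log x^*+2\gamma.$$

*Proof:* Since $\Delta\le\sigma_1\sigma_2$, the number $x(\Phi)$ is the largest product $x_1x_2$ allowed by (16). It is increasing in $\Phi$. Case 2 above therefore gives $(1-t)^42^{2C_{\rm sum}}\le x(\Phi')\le x^*$.

Conversely, if $\Phi$ has unit diagonal, then $(1-t)\Phi$ meets the power condition of Corollary 2, because $(1-t)(1+2t^3)\le1$. Moreover $x((1-t)\Phi)\ge(1-t)^2x(\Phi)$, which gives the lower bound. Q.E.D.

## IV. Numerical Examples

Let $P_1=P_2=P$ and $K_1^2=K_2^2=cP$, with $c>0$ and the cross gains fixed and $a_{12}a_{21}\ne1$. Then $\kappa$ is proportional to $P$, and Corollary 3 applies for large $P$. It gives $C_{\rm sum}$ with an error of $O(P^{-1/3})$. We compare it with the GVBC bound and with the sum-rate bounds of [2], [11],

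$$R_1+R_2\le I(X_1X_2;Y_j)+I(X_k;Y_k\tilde Y_k|Y_jX_j).$$

Together these give $\max_\Phi\frac12\log\min(\Delta,1/\pi_1,1/\pi_2)+o(1)$. Write $\rho=\Phi_{12}$.

First take $a_{12}=1$ and $a_{21}=-1$. Then $\Delta=4P^2(1-\rho^2)$ and $1/\pi_{1,2}=2cP^2(1\mp\rho)$. The root of (23) is largest at $\rho=0$, which gives

$$C_{\rm sum}=\log(2P)-\log\frac{1+\sqrt{1+8/c}}2+O(P^{-1/3}).$$

The table shows the limiting loss, in bits, from the GVBC value $\log(2P)$.

| $c$ | 8 | 2 | 1 | 1/3 |
|---|---|---|---|---|
| Loss implied by the earlier bounds above | 0 | 0 | 0.500 | 1.292 |
| Exact limiting loss | 0.272 | 0.694 | 1.000 | 1.585 |

Next take $c=0.1$ and the cross gains $a_{12}=a_{21}=a=0.74$ used in [1]. Now

$$\Delta=(1-a^2)^2(1-\rho^2)P^2,\qquad1/\pi_j=c(1+a^2+2a\rho)P^2/a^2.$$

The best correlation is $\rho\approx0.27$, and $C_{\rm sum}-\log P$ tends to about $-1.67$. The earlier bounds above give about $-1.14$.

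*Remarks:*

1\) In these examples, neither the GVBC bound nor the bounds of [2], [11] can be approached. Equation (23) describes how the three constraints interact.

2\) The gap $\gamma$ is 1 bit at $\kappa=8$, about $0.152$ bit at $\kappa=10^3$, and about $0.015$ bit at $\kappa=10^6$. Theorem 4 makes no claim for $\kappa\le1$, although Corollary 1 and Theorem 3 remain valid there.

3\) The preview enters the Gaussian code through the factor $p_2^2/(p_2^2+\alpha^2q_2^2)$ in $\nu_2$, which both cases of Theorem 4 use. We have proved that $\mathcal R_0$ is strictly smaller only for the binary channel of Theorem 2.
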